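# One, Two, Many

Claude

*Autonomous unpublished manuscript*

## Approximating Fragility in Two-Stage Linear Robustness Optimization with Box-Supported Right-Hand Sides

We determine how well the least fragility in the adaptive robustness optimization model of Long, Sim and Zhou (2020) can be approximated in polynomial time when the target must be met exactly. We consider two-stage linear problems with complete recourse and $N$ uncertain right-hand-side parameters ranging over a box. The distance is type-1 Wasserstein with an $\ell_q$ ground norm, for a fixed rational $q\ge1$. Problems are grouped by the coefficient patterns allowed in the columns of the recourse and uncertainty matrices, and four cases occur. If a parameter can raise one requirement while lowering another, no finite factor is achievable unless P = NP. Otherwise, generalized network recourse is solvable exactly for $q=1$ and has a fully polynomial approximation scheme for $q>1$. Allowing two entries of equal sign in a column moves the threshold to $2^{1/q}$, where the lower bound assumes the Unique Games Conjecture. Any one pattern with three or more entries makes the factor $N^{1/q-\epsilon}$ NP-hard, while a linear program achieves $N^{1/q}$. In contrast, under the Dense versus Random conjecture, the uncertainty-set model cannot be approximated within a factor $N^{1/q-\epsilon}$ in its radius, even on transportation networks.

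*Key words*: Robustness optimization, fragility measure, adaptive optimization, approximation threshold

## 1. Introduction

*"One gives rise to two, two to three, and three to the ten thousand things (一生二，二生三，三生万物)"* – Lao Tzu

Most operational plans can be corrected after uncertainty is revealed. Stock is moved, products are assembled, and shortfalls are bought at a premium. Optimizing a plan together with its corrections is NP-hard in general, so the corrections are usually restricted to affine rules (Ben-Tal et al. 2004). A general hardness result, however, does not tell a modeler whether her own problem needs this restriction.

Long, Sim and Zhou (2020) propose robustness optimization, in which the decision maker fixes a cost target and minimizes *fragility*. This is the worst ratio between the excess over the target and the distance of nature from the baseline. For two-stage problems they use a lifted affine rule. Under complete recourse, they prove that the rule reaches every attainable target and is exact when there is one recourse variable. With more variables they give no bound on the fragility it delivers. They also remark that robust and robustness optimization have the same computational complexity.

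Existing guarantees do not settle the matter. Those for budgeted covering problems bound the total cost (Feige et al. 2007, El Housni and Goyal 2021), so they allow the target to be missed. Hanasusanto and Kuhn (2018) give an exact linear program for the $\ell_1$-Wasserstein model, but require unrestricted support. Poss et al. (2026) study the complexity of general robust linear and integer problems. We ask which recourse structures allow a nearly least fragile plan to be found when the support is bounded and the target is firm.

In this paper, we answer this question for two-stage linear problems with complete recourse and right-hand-side uncertainty in a box. A family of problems is specified by the patterns that its columns may have. For the $\ell_1$ distance, the best polynomial-time factor for every such family is $1$, $2$, essentially $N$, or infinite. The lower bounds assume P ≠ NP, and the sharp constant $2$ also assumes the Unique Games Conjecture. For the $\ell_q$ distance the thresholds are the $q$th roots of these numbers.

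The classification also separates the two modeling approaches. The network lot-sizing robustness problem, which Long, Sim and Zhou solve approximately, can be solved exactly in polynomial time. On transportation networks the budgeted robust model is NP-hard, and under the Dense versus Random conjecture its budget cannot be approximated within $N^{1-\epsilon}$.

Our work draws on several known ideas. Classification by local patterns follows the theory of constraint satisfaction (Khanna et al. 2001). Supermodularity of network value functions goes back to Topkis (1978) and Gale and Politof (1981). Supermodularity has been used for worst-case expectations by Agrawal et al. (2012), Natarajan et al. (2023) and Long, Qi and Zhang (2024), and our exact algorithm for $q=1$ adapts that approach. The doubling of variables comes from Hochbaum et al. (1993), and the hardness of monotone circuits from Umans (1999) and Ta-Shma et al. (2007). Our contribution is the classification: guarantees on fragility that preserve the target, with matching lower bounds for every individual pattern.

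**Notation.** We write $[N]=\{1,\dots,N\}$ and $a^+=\max\{a,0\}$. The symbols $\vee$ and $\wedge$ denote componentwise maximum and minimum, and $\mathbf 1_T$ is the indicator vector of $T$. A function $g$ is supermodular if $g(u\vee v)+g(u\wedge v)\ge g(u)+g(v)$, and submodular if $-g$ is supermodular. All data are rational and encoded in binary. The exponent $q\ge1$ is a fixed rational number.

## 2. Motivating the Classification

The second stage has $M$ resources and $P$ activities. Given net requirements $t\in\mathbb R^M$, its cost is

$$
Q(t)=\min\{d^\top y+l^\top w \mid By+w\ge t,\ 0\le y\le h,\ w\ge0\}. \tag{1}
$$

Column $B_j$ lists what one unit of activity $j$ produces (positive entries) and consumes (negative entries). Capacities $h_j\ge0$ may be infinite, and costs $d_j$ may have either sign. The vector $w$ holds emergency purchases at prices $l\ge0$. We assume $Q>-\infty$. Any complete recourse problem with finite value can be written this way, because its dual feasible set is bounded and a large $l$ then changes nothing.

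By linear programming duality,

$$
Q(t)=\max_p\{t^\top p-F(p)\},\qquad
F(p)=\begin{cases}\sum_j\varphi_j(B_j^\top p)&\text{if }0\le p\le l,\\ +\infty&\text{otherwise,}\end{cases} \tag{2}
$$

where $\varphi_j(\sigma)=\sup_{0\le y\le h_j}y(\sigma-d_j)$ is convex. We call $p_i$ the *price* of resource $i$. An uncapacitated activity imposes the constraint $B_j^\top p\le d_j$.

The first-stage decision $x$ lies in an explicitly given nonempty polytope $\mathcal X$. The uncertain vector $z$ lies in a bounded box $\mathcal Z\subset\mathbb R^N$, and the total cost is

$$
f(x,z)=c^\top x+Q(b+Cz-Ax).
$$

Let $\hat{\mathbb P}$ be the empirical distribution of samples $\hat z_1,\dots,\hat z_S\in\mathcal Z$, and let $W$ be the type-1 Wasserstein distance with ground norm $\|\cdot\|_q$. The distributionally robust value is

$$
Z_r=\min_{x\in\mathcal X}\ \sup\{\mathbb E_{\mathbb P}[f(x,\tilde z)]\mid W(\mathbb P,\hat{\mathbb P})\le r\},
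$$

where $\mathbb P$ ranges over distributions on $\mathcal Z$. For a target $\tau\ge Z_0$, the robustness optimization model is

$$
\begin{aligned}
\kappa=\min\ & k\\
\text{s.t. }&\mathbb E_{\mathbb P}[f(x,\tilde z)]-\tau\le k\,W(\mathbb P,\hat{\mathbb P})\quad\forall\,\mathbb P,\\
&x\in\mathcal X,\ k\ge0.
\end{aligned} \tag{3}
$$

Maximizing over couplings one sample at a time, as in Theorem 3 of Long, Sim and Zhou (2020), turns the main constraint into

$$
c^\top x+\frac1S\sum_{s\in[S]}\Phi_s(x,k)\le\tau,\qquad
\Phi_s(x,k)=\max_{z\in\mathcal Z}\{Q(b+Cz-Ax)-k\|z-\hat z_s\|_q\}. \tag{4}
$$

Since $Q$ is Lipschitz, $\kappa$ is finite and attained.

To see why an affine rule does not settle the problem, consider $N$ unconnected stores with $f(z)=\sum_i z_i^+$. Take $\mathcal Z=[-1,1]^N$, one sample at the origin, $q=1$ and $\tau=0$. Then $\kappa=1$.

A lifted affine rule buys $w_i(z,u)=w_{i0}+a_i^\top z+\beta_iu$, where $u\ge\|z\|_1$. The target forces $w_{i0}=0$, and feasibility at $(\pm e_i,1)$ forces $\beta_i\ge1/2$. Averaging the cost at $(\pm e_1,1)$ gives $k\ge N/2$. The rule thus loses a factor of order $N$ on a problem that can be solved by inspection. We want to know when such a loss is avoidable.

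## 3. Classifying Fragility

**Definition 1.** A *pattern* is a finite nonempty list of nonzero rational numbers. A vector has a given pattern if its nonzero entries are those of the list, in some order. For sets of patterns $\Gamma$ and $\Sigma\neq\emptyset$, the family $\mathcal I(\Gamma,\Sigma)$ consists of all instances of Problem (3) in which each column of $B$ has a pattern in $\Gamma$ and each column of $C$ has a pattern in $\Sigma$.

For example, $(1,-1)$ is a transshipment, $(0.9,-1)$ a transfer with loss, $(1,1)$ a joint product, and $(1,-1,-1)$ an assembly of two parts. The sets $\Gamma$ and $\Sigma$ may be infinite.

**Definition 2.** The family is *two-sided* if some pattern in $\Sigma$ has entries of both signs. Otherwise it is:

1. *network*, if every pattern in $\Gamma$ has at most one positive and at most one negative entry;
2. *paired*, if every pattern in $\Gamma$ has at most two entries, and some pattern has two of equal sign;
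3. *general*, if some pattern in $\Gamma$ has at least three entries.

Every family has exactly one of these four types. An *$\alpha$-approximation* is a polynomial-time algorithm that, for every instance with $\tau\ge Z_0$, returns a pair $(x,k)$ feasible in Problem (3) with $k\le\alpha\kappa$. In particular, the target is never relaxed.

**Theorem 1 (Classification).** *Fix a family $\mathcal I(\Gamma,\Sigma)$ and $\epsilon>0$.*

1. ***Network.*** *For $q=1$, Problem (3) is solvable exactly in polynomial time. For $q>1$, it has a $(1+\epsilon)$-approximation whose running time is also polynomial in $1/\epsilon$.*
2. ***Paired.*** *There is a $2$-approximation for $q=1$ and a $(1+\epsilon)2^{1/q}$-approximation for $q>1$. Every constant factor below $2^{1/(2q)}$ is NP-hard. Under the Unique Games Conjecture, so is every constant factor below $2^{1/q}$.*
3. ***General.*** *There is an $N^{1/q}$-approximation, and the factor $N^{1/q-\epsilon}$ is NP-hard.*
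4. ***Two-sided.*** *Deciding whether $\kappa>0$ is NP-hard. Hence no finite factor is achievable unless* P = NP.

*The lower bounds hold with one sample, no first-stage decision and no capacities.*

Thus no family has a threshold strictly between $2^{1/q}$ and $N^{1/q-o(1)}$, unless P = NP. The magnitudes of the pattern entries play no role. The lower bounds in parts 2 and 3 may use numbers of exponential magnitude, and in part 3 the number of resources is a polynomial in $N$ whose degree depends on $\epsilon$.

The same thresholds govern the distributionally robust model.

**Corollary 1.** *The factors and lower bounds of Theorem 1 hold, under the same assumptions, for computing a number in $[Z_r,Z_{\alpha r}]$. The algorithms also return a decision whose worst-case expected cost at radius $r$ is at most that number.*

### 3.1. Set-based models

For a single baseline point $\hat z$, the uncertainty-set model has value

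$$
Y_r=\min_{x\in\mathcal X}\ \max\{f(x,z)\mid z\in\mathcal Z,\ \|z-\hat z\|_q\le r\}.
$$

For $q=1$ this is the budgeted robust model. The maximal-set-based model of Long, Sim and Zhou (2020) seeks the largest $r$ with $Y_r\le\tau$.

We use a special case of the Dense versus Random conjecture (Chlamtáč et al. 2012; see Conjecture 1.4 in Chlamtáč et al. 2017). Let $0<\mu<1/2$ be fixed and let $n_0=\lfloor n^\mu\rfloor$. The conjecture asserts that no polynomial-time algorithm distinguishes, with high probability, the random graph $G(n,n^{\mu-1})$ from $n$-vertex graphs containing an $n_0$-vertex subgraph of average degree at least $n_0^{\mu/2}$.

**Theorem 2.** *Consider a network family in which some pattern of $\Gamma$ has two entries.*

1. *For $q=1$, computing $Y_r$ is NP-hard.*
2. *Assume the Dense versus Random conjecture, and let $\alpha=N^{1/q-\epsilon}$ with $0<\epsilon<1/q$. No polynomial-time algorithm computes a number in $[Y_r,Y_{\alpha r}]$ or approximates the largest feasible radius within $\alpha$.*

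Hardness of the first kind is known for robust network flows (Atamtürk and Zhang 2007), and we include it for comparison. Part 2 is nearly tight. When $C\ge0$, raising every parameter by $r$, or as far as its support allows, gives one scenario that achieves $\alpha=N^{1/q}$. For $q=1$, the same family therefore has threshold $1$ when deviations are penalized and, conditionally, threshold $N^{1-o(1)}$ when they are budgeted.

## 4. Robustness Optimization in the Four Classes

Outside the two-sided case we may assume $C\ge0$, after changing the signs of some parameters. Put $t_s(x)=b+C\hat z_s-Ax$, and let $m_s\ge0$ be the vector from $\hat z_s$ to the upper corner of $\mathcal Z$. Since $Q$ is nondecreasing,

$$
\Phi_s(x,k)=\max_{0\le\delta\le m_s}\{Q(t_s(x)+C\delta)-k\|\delta\|_q\}. \tag{5}
$$

An *$\alpha$-surrogate* is a collection of functions $\bar\Phi_s$ such that

$$
\Phi_s(x,k)\le\bar\Phi_s(x,k)\le\Phi_s(x,k/\alpha)\qquad\forall x\in\mathcal X,\ k\ge0. \tag{6}
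$$

It is *tractable* if each epigraph is a polyhedron, described by inequalities of polynomial encoding length, that can be separated in polynomial time.

With $\bar\Phi_s$ in place of $\Phi_s$ in (4), the ellipsoid method minimizes $k$ exactly (Grötschel et al. 1988, Theorem 6.4.9). The left inequality in (6) makes the solution feasible in Problem (3). The right inequality makes $(x^*,\alpha\kappa)$ feasible in the surrogate problem whenever $(x^*,\kappa)$ is optimal. A tractable $\alpha$-surrogate therefore gives an $\alpha$-approximation.

### 4.1. Network recourse

In a network, an extra requirement at one resource never makes an extra requirement elsewhere cheaper to meet. Nature's problem (5) then reduces to submodular minimization.

**Proposition 1.** *Network families have a tractable $1$-surrogate for $q=1$. For $q>1$ they have a tractable $(1+\epsilon)$-surrogate, with time and encoding length polynomial in $1/\epsilon$.*

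**A network lot-sizing problem.** With small integer costs, the ellipsoid method can be avoided. Consider stores $i\in[N]$ with stocks $x_i$ and demands $z_i$. Emergency prices $l_i$ and uncapacitated shipping costs $d_{ij}$ from $i$ to $j$ are nonnegative integers. Let $L=\max_i l_i$.

**Proposition 2.** *For $q=1$, this instance of Problem (3) is equivalent to*

$$
\begin{aligned}
\min\ &k\\
\text{s.t. }&c^\top x+\frac1S\sum_{s,i}v_{si}\le\tau,\\
&v_{si}\ge(\hat z_{si}-x_i)p+m_{si}(p-k)^++\sum_{j\ne i}\big[y_{sij}(p)-y_{sji}(p-d_{ji})\big]
&&\forall s,i,\ p\in\{0,\dots,l_i\},\\
&0\le y_{sij}(1)\le\dots\le y_{sij}(L)&&\forall s,\ i\ne j,\\
&x\in\mathcal X,\ k\ge0,
\end{aligned}
$$

*where $y_{sij}(p)=0$ for $p\le0$.*

This is a linear program with $O(SN^2L)$ variables. Its expansion over price levels follows Hochbaum and Naor (1994).

### 4.2. Paired recourse

A joint product can destroy supermodularity. We restore it by giving each resource two prices, $u_i$ and $v_i$. If column $j$ has entries $a_1,a_2$ of equal sign in rows $i,i'$, put $L_j(u,v)=a_1u_i+a_2v_{i'}$. For every other column, put $L_j(u,v)=B_j^\top u$. Define

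$$
\hat Q(t,t')=\frac12\max_{0\le u,v\le l}\Big\{t^\top u+t'^\top v-\sum_j\big[\varphi_j(L_j(u,v))+\varphi_j(L_j(v,u))\big]\Big\}. \tag{7}
$$

We let nature choose one deviation for each copy and charge it the average penalty. The two deviations together do no more damage than their componentwise maximum does in the original problem.

**Proposition 3.** *Paired families have a tractable $2$-surrogate for $q=1$ and a tractable $(1+\epsilon)2^{1/q}$-surrogate for $q>1$.*

### 4.3. General recourse

For an arbitrary matrix $B$, monotonicity alone gives a guarantee. Xie (2020) uses a related sign condition for type-$\infty$ Wasserstein balls.

**Proposition 4.** *If $C\ge0$, then*

$$
\bar\Phi_s(x,k)=\max_{\theta\in\{0,m_{s1},\dots,m_{sN}\}}\big\{Q\big(t_s(x)+C(\theta\mathbf 1\wedge m_s)\big)-k\theta\big\}
$$

*is a tractable $N^{1/q}$-surrogate. The surrogate problem is a linear program with $N+1$ recourse vectors per sample.*

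Our lower bounds come from making the target fail exactly when the large deviations form a prescribed kind of set.

**Definition 3.** Let $\mathcal F$ be an upward-closed family of nonempty subsets of $[N]$. Consider an instance with no first-stage decision, one sample at the origin and support $[0,H]^N$. It *encodes $\mathcal F$ with margin $G<H$* if:

1. $f(z)\le\tau+1$ for all $z\in\mathcal Z$;
2. $f(H\mathbf 1_T)=\tau+1$ for all $T\in\mathcal F$;
3. $f(z)\le\tau$ whenever $\{i\mid z_i>H-G\}\notin\mathcal F$.

The last condition gives $\tau\ge Z_0$. Let $\nu$ be the least size of a member of $\mathcal F$, with $\nu=\infty$ if there is none. Any $z$ with $f(z)>\tau$ has $\|z\|_q\ge(H-G)\nu^{1/q}$. Hence

$$
\frac1{H\nu^{1/q}}\le\kappa\le\frac1{(H-G)\nu^{1/q}}. \tag{8}
$$

**Proposition 5.** *Up to a common rescaling of the uncertain parameters:*

1. *every paired family encodes the vertex covers of any graph with at least one edge;*
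2. *every general family encodes the sets accepted by any monotone Boolean circuit that rejects $\emptyset$.*

*In both cases $G$ is computable in polynomial time, and so is the instance for any given $H>G$. Activity costs are nonnegative if the pattern used has a positive entry.*

### 4.4. Two-sided uncertainty

When a parameter moves requirements in opposite directions, even zero fragility is hard to recognize.

**Proposition 6.** *In every two-sided family, deciding whether $\kappa>0$ is NP-hard, even when emergency purchases are the only recourse.*

The classification concerns two stages, continuous decisions and box supports. It does not address further stages, uncertain recourse matrices, or restrictions on how activities may be connected.

## References

Agrawal S, Ding Y, Saberi A, Ye Y (2012) Price of correlations in stochastic optimization. *Operations Research* 60(1).

Atamtürk A, Zhang M (2007) Two-stage robust network flow and design under demand uncertainty. *Operations Research* 55(4).

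Ben-Tal A, Goryashko A, Guslitzer E, Nemirovski A (2004) Adjustable robust solutions of uncertain linear programs. *Mathematical Programming* 99(2).

Chlamtáč E, Dinitz M, Krauthgamer R (2012) Everywhere-sparse spanners via dense subgraphs. *Proc. FOCS*.

Chlamtáč E, Dinitz M, Makarychev Y (2017) Minimizing the union: Tight approximations for small set bipartite vertex expansion. *Proc. SODA*. arXiv:1611.07866.

El Housni O, Goyal V (2021) On the optimality of affine policies for budgeted uncertainty sets. *Mathematics of Operations Research* 46(2).

Feige U, Jain K, Mahdian M, Mirrokni V (2007) Robust combinatorial optimization with exponential scenarios. *Proc. IPCO*.

Gale D, Politof T (1981) Substitutes and complements in network flow problems. *Discrete Applied Mathematics* 3(3).

Grötschel M, Lovász L, Schrijver A (1988) *Geometric Algorithms and Combinatorial Optimization*. Springer.

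Guruswami V, Umans C, Vadhan S (2009) Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes. *Journal of the ACM* 56(4).

Hanasusanto GA, Kuhn D (2018) Conic programming reformulations of two-stage distributionally robust linear programs over Wasserstein balls. *Operations Research* 66(3).

Hochbaum DS, Megiddo N, Naor J, Tamir A (1993) Tight bounds and 2-approximation algorithms for integer programs with two variables per inequality. *Mathematical Programming* 62.

Hochbaum DS, Naor J (1994) Simple and fast algorithms for linear and integer programs with two variables per inequality. *SIAM Journal on Computing* 23(6).

Khanna S, Sudan M, Trevisan L, Williamson DP (2001) The approximability of constraint satisfaction problems. *SIAM Journal on Computing* 30(6).

Khot S, Minzer D, Safra M (2023) Pseudorandom sets in Grassmann graph have near-perfect expansion. *Annals of Mathematics* 198(1).

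Khot S, Regev O (2008) Vertex cover might be hard to approximate to within $2-\varepsilon$. *Journal of Computer and System Sciences* 74(3).

Long DZ, Qi J, Zhang A (2024) Supermodularity in two-stage distributionally robust optimization. *Management Science* 70(3).

Long DZ, Sim M, Zhou M (2020) The Dao of robustness: Achieving robustness in prescriptive analytics. Working paper.

Marx D (2013) Completely inapproximable monotone and antimonotone parameterized problems. *Journal of Computer and System Sciences* 79(1).

Natarajan K, Padmanabhan D, Ramachandra A (2023) Distributionally robust optimization through the lens of submodularity. Preprint.

Poss M, Kurtz J, Goerigk M, Henke D (2026) The complexity landscape of robust (integer) linear programming. arXiv:2608.21574.

Schrijver A (2000) A combinatorial algorithm minimizing submodular functions in strongly polynomial time. *Journal of Combinatorial Theory B* 80(2).

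Ta-Shma A, Umans C, Zuckerman D (2007) Lossless condensers, unbalanced expanders, and extractors. *Combinatorica* 27(2).

Topkis DM (1978) Minimizing a submodular function on a lattice. *Operations Research* 26(2).

Umans C (1999) Hardness of approximating $\Sigma_2^p$ minimization problems. *Proc. FOCS*.

Xie W (2020) Tractable reformulations of two-stage distributionally robust linear programs over the type-$\infty$ Wasserstein ball. *Operations Research Letters* 48(4).

## A. Proof of Results

The proofs of Propositions 1–6 do not use Theorems 1 and 2 or Corollary 1.

All reductions share two conventions. First, a resource with $l_i=0$ has price zero, so unwanted entries of a pattern can be placed on fresh resources of this kind. Second, any pattern in $\Sigma$ can therefore be made to act on a single resource, with the same coefficient for every parameter. Rescaling $z$ by this coefficient multiplies all distances by a constant, so we take the coefficient to be $1$.

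### Proof of Theorem 1

The algorithms follow from Propositions 1, 3 and 4, and part 4 follows from Proposition 6.

For the remaining lower bounds, suppose it is NP-hard to distinguish $\nu\le\nu_0$ from $\nu\ge\beta\nu_0$ for set families that we can encode. Take $H=G/\gamma$ with $0<\gamma<1$, and put $\kappa_0=1/(H\nu_0^{1/q})$. By (8), the two cases give

$$
\kappa\ge\kappa_0\qquad\text{and}\qquad\kappa\le\frac{\kappa_0}{(1-\gamma)\beta^{1/q}},
$$

respectively. An $\alpha$-approximation with $\alpha<(1-\gamma)\beta^{1/q}$ distinguishes them.

For vertex covers, this gap problem is NP-hard for every $\beta<\sqrt2$ (Khot et al. 2023). Under the Unique Games Conjecture it is NP-hard for every $\beta<2$ (Khot and Regev 2008). Proposition 5 with small $\gamma$ gives part 2.

Part 3 follows from Proposition 5 with $\gamma=1/2$ and the next lemma, applied with a smaller $\epsilon$. The lemma is a version of the results of Umans (1999) and Ta-Shma et al. (2007). We prove the form that we need, using hashing in the spirit of Marx (2013).

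**Lemma 1.** *Fix $0<\epsilon<1$. Given an integer $\nu_0$ and a monotone circuit with $N$ inputs that rejects $\emptyset$, it is NP-hard to distinguish $\nu\le\nu_0$ from $\nu\ge N^{1-\epsilon}\nu_0$. Here $\nu$ is the least size of an accepted set, and $N$ may be assumed larger than any given constant.*

*Proof.* Take a Boolean formula in $n$ variables, with $n$ large. We use the expanders of Guruswami et al. (2009, Theorem 1.3). For $2\le K\le2^{n+1}$, they give a bipartite graph with:

- $2^{n+1}$ left vertices, each of degree $D=O((n\log K)^{1+1/\epsilon})$;
- $N\le D^2K^{1+\epsilon}$ right vertices;
- a neighbor function computable in time polynomial in $n$;
- at least $KD/2$ neighbors for every set of $K$ left vertices.

Thus $D\le n^{c_0}$, where $c_0$ depends only on $\epsilon$. Take $K=n^{\lceil(2c_0+2)/\epsilon^2\rceil}$. Then $N\ge K/2$ and

$$
N^{1-\epsilon}\le n^{2c_0}K^{1-\epsilon^2}\le K/(2n).
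$$

Identify the binary strings of lengths $1,\dots,n$ with distinct left vertices. The inputs of the circuit are the right vertices. Given an input set $T$, call a string *live* if each of its nonempty prefixes has all its neighbors in $T$.

The *code* of a string consists of its bits and their complements. By De Morgan's laws, any circuit in the string can be rewritten as a monotone circuit in its code, of at most twice the size.

*The circuit.* Let $\pi$ be one of the first $nK^2$ primes. For each length $i\in\{0,\dots,n\}$ and residue $\rho$ modulo $\pi$, build a register with one flag wire and $2i$ data wires. At length $0$, only the flag of residue $0$ is on.

For a register $(i,\rho)$ with $i<n$ and a bit $e$, build a *pass* wire that computes

$$
\text{flag}\ \wedge\ \bigwedge_{j\in[D]}\ \bigvee_{a\in[N]}\Big([a\in T]\wedge[\text{the $j$th neighbor of }\sigma e\text{ is }a]\Big).
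$$

The last bracket is a monotone circuit in the data wires, read as the code of a string $\sigma$. The flag of register $(i+1,\rho')$ is the OR of the pass wires with $2\rho+e\equiv\rho'\pmod\pi$. Its data are the bitwise OR of the corresponding data, each extended by the code of $e$ and ANDed with its pass wire.

The output for $\pi$ is the OR, over registers of length $n$, of the flag ANDed with the monotone version of the formula. The circuit outputs the AND over all $\pi$. It is monotone, has polynomial size, and rejects $\emptyset$.

*Satisfiable formulas.* Let $\sigma$ be a satisfying assignment, and let $T$ consist of the neighbors of its nonempty prefixes. Then $|T|\le nD$. Read each string as a binary integer. For every $\pi$, induction and monotonicity show that the register indexed by the length and residue of each prefix has its flag on, and that its data dominate the code of that prefix. Hence $T$ is accepted.

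*Unsatisfiable formulas.* Let $|T|<KD/2$. By expansion, fewer than $K$ nonempty strings are live. The difference of two distinct strings of equal length has fewer than $n$ prime factors. So, for one of our primes $\pi$, distinct live strings of equal length have distinct residues.

For this prime, we claim that a register holds its flag and exactly the code of the live string with that length and residue, or only zeros if there is no such string. This is true at length $0$. If it is true at length $i$, a pass wire is on exactly when $\sigma e$ is live. At most one such wire feeds each register of length $i+1$, which proves the claim. No string satisfies the formula, so the output for $\pi$ is zero and $T$ is rejected.

With $\nu_0=nD$, the gap is at least $K/(2n)\ge N^{1-\epsilon}$. This proves the lemma and the theorem. ∎

### Proof of Corollary 1

Wasserstein duality (see Hanasusanto and Kuhn 2018, Theorem 1) gives

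$$
Z_r=\min_{x\in\mathcal X,\,k\ge0}\Big\{c^\top x+kr+\frac1S\sum_s\Phi_s(x,k)\Big\}.
$$

Replace $\Phi_s$ by a tractable $\alpha$-surrogate. By the left inequality in (6), the new optimal value bounds the worst-case expected cost of its minimizer. By the right inequality and the substitution $k=\alpha k'$, it is at most $Z_{\alpha r}$.

For the lower bounds, use the instances in the proof of Theorem 1. Choose a rational $r\ge H\nu_0^{1/q}$ with $\alpha r<(H-G)(\beta\nu_0)^{1/q}$. If $\nu\le\nu_0$, a point mass gives $Z_r=\tau+1$. If $\nu\ge\beta\nu_0$, then (3) and (8) give $Z_{\alpha r}\le\tau+\kappa\alpha r<\tau+1$.

For two-sided families, take $r=N$ in the proof of Proposition 6. Then $Z_r=Z_{\alpha r}=\max_zf(z)$, which determines a maximum cut. ∎

### Proof of Theorem 2

Let the pattern be $(a_1,-a_2)$ with $a_1,a_2>0$. Given a graph $(V,E)$ and numbers $H,\theta>0$, build the following instance, with baseline point $0$.

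- Each edge $e$ is a resource with emergency price $1$ and requirement $z_e-H+1$, where $z_e\in[0,H]$.
- Each vertex is a resource with emergency price $a_1/a_2$ and requirement $-\theta a_2/a_1$.
- A costless, uncapacitated activity leads from each vertex to each incident edge.

Write the price of edge $e$ as $\xi_e$ and that of vertex $v$ as $(a_1/a_2)\zeta_v$. The dual constraints are $\xi,\zeta\in[0,1]$ and $\xi_e\le\zeta_v$ for $v\in e$. This polytope is integral, so

$$
f(z)=\max_{U\subseteq V}\Big\{\sum_{e\subseteq U}(z_e-H+1)^+-\theta|U|\Big\}.
$$

*Part 1.* Take $H=1$, $\theta=1/2$ and $r=\binom j2\le|E|$, where $j\ge2$. Since $f$ is convex and nondecreasing, $Y_r$ is attained at $\mathbf 1_T$ for some set $T$ of $r$ edges. Adding the endpoints of an uncovered edge of $T$ to $U$ gains at least $1$ and costs at most $1$. Hence $f(\mathbf 1_T)=r-|V(T)|/2$, where $V(T)$ is the set of endpoints. It follows that $Y_r\ge r-j/2$ if and only if the graph has a clique on $j$ vertices.

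*Part 2.* Take $H=2$, $\theta=\lceil3\ln n\rceil$ and $r=\lceil2n^{2\mu/q}\rceil+1$.

In the dense case, the planted subgraph has more than $\theta n_0$ edges for large $n$, and at most $n^{2\mu}$. Setting $z_e=2$ on these edges gives $Y_{r-1}>0$.

In the random case, a set of $u\le n^{1-\mu}$ vertices spans at most $u/2$ edges in expectation. The probability that it spans at least $\theta u$ edges is at most $(\mathrm e/2\theta)^{\theta u}\le n^{-3u}$ for large $n$. By a union bound, with high probability no such set exists. Then $f(z)>0$ requires more than $n^{1-\mu}$ coordinates of $z$ to exceed $1$. Thus $Y_{r'}=0$ for $r'=n^{(1-\mu)/q}$.

The random graph has at most $n^{1+\mu}$ edges with high probability, so a graph with more edges can be declared dense. Otherwise $N\le n^{1+\mu}$, and $N^{1/q-\epsilon}r\le r'$ when $\mu$ is small and $n$ is large. Either algorithm in the statement would then distinguish the two cases, with $\tau=0$ for the largest radius. ∎

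### Proof of Proposition 1

We first replace the norm by finitely many separable penalties on a grid. A function is separable if it is a sum of functions of single coordinates.

**Lemma 2.** *Given $m\in\mathbb Q_+^N$ and $0<\epsilon\le1$, one can compute, in time polynomial in the input and $1/\epsilon$, finite sets $\mathcal D_i\subseteq[0,m_i]$ and a finite family $\Psi$ of rational separable functions on $\mathcal D=\prod_i\mathcal D_i$ with these properties.*

*(a) For all $\psi\in\Psi$ and $\delta,\delta'\in\mathcal D$,*

$$
\psi(\delta)\ge\frac{\|\delta\|_q}{1+\epsilon},\qquad
\frac{\psi(\delta)+\psi(\delta')}2\ge\frac{\|\delta\vee\delta'\|_q}{(1+\epsilon)2^{1/q}}.
$$

*(b) For every nondecreasing convex $g:\mathbb R^N\to\mathbb R$ and every $k\ge0$,*

$$
\max_{0\le\delta\le m}\{g(\delta)-k\|\delta\|_q\}\le\max\Big\{g(0),\ \max_{\delta\in\mathcal D,\,\psi\in\Psi}\{g(\delta)-k\psi(\delta)\}\Big\}.
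$$

*For $q=1$, the same holds with $\epsilon=0$, in polynomial time.*

*Proof.* For $q=1$, take $\mathcal D_i=\{0,m_i\}$ and $\Psi=\{\|\cdot\|_1\}$. Part (a) is immediate. Part (b) holds because the objective is convex on the box. The same choice works for any $q$ if $m=0$.

Now let $q>1$ and $m\ne0$, and let $m_{\min}$ be the least positive entry of $m$. Put $\gamma=1/\lceil8/\epsilon\rceil$, so that $(1+\gamma)^4\le1+\epsilon$, and put $\eta=\gamma m_{\min}/N$. Let $\mathcal G$ consist of the numbers $\eta(1+\gamma)^j$, $j\ge0$, up to the first one that reaches $\|m\|_1$. Set $\mathcal D_i=\{0,m_i\}\cup(\mathcal G\cap[0,m_i])$. For $\theta\in\mathcal G$, define

$$
\chi_\theta(\delta)=\Big(1-\frac1q\Big)\theta+\sum_i\frac{\delta_i^q}{q\theta^{q-1}}.
$$

Obtain $\psi_\theta$ by rounding each term up to a rational number within a factor $1+\gamma$, and dividing the sum by $(1+\gamma)^4$. Let $\Psi=\{\psi_\theta\mid\theta\in\mathcal G\}$. The sizes and encoding lengths are polynomial.

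Young's inequality gives $(1-1/q)\theta+R^q/(q\theta^{q-1})\ge R$ for $R\ge0$. Apply it first with $R=\|\delta\|_q$, and then with

$$
R^q=\tfrac12\big(\|\delta\|_q^q+\|\delta'\|_q^q\big)\ge\tfrac12\|\delta\vee\delta'\|_q^q.
$$

This proves (a).

The objective in (b) is convex along rays from the origin. Hence some maximizer $\delta^*$ is either $0$ or has $\delta_i^*=m_i>0$ for some $i$. In the second case $\|\delta^*\|_q\ge m_{\min}$. Round $\delta^*$ up to the nearest $\delta\in\mathcal D$. Then $\delta_i\le(1+\gamma)\delta_i^*+\eta$ for all $i$, so $\|\delta\|_q\le(1+\gamma)^2\|\delta^*\|_q$.

Choose $\theta\in\mathcal G$ with $\|\delta\|_q\le\theta\le(1+\gamma)\|\delta\|_q$. Then $\chi_\theta(\delta)\le\theta$, and so $\psi_\theta(\delta)\le\|\delta^*\|_q$. Since $g(\delta)\ge g(\delta^*)$, part (b) follows. ∎

Apply Lemma 2 to each $m_s$, and define

$$
\bar\Phi_s(x,k)=\max\Big\{Q(t_s(x)),\ \max_{\delta\in\mathcal D_s,\,\psi\in\Psi_s}\{Q(t_s(x)+C\delta)-k\psi(\delta)\}\Big\}.
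$$

By (5), parts (b) and (a) give the two inequalities in (6), with $\alpha=1+\epsilon$.

For tractability, we first show that $F$ in (2) is submodular. Each of its terms has the form $\varphi(a_1p_i-a_2p_{i'})$ with $a_1,a_2\ge0$ and $\varphi$ convex. The arguments at $p\vee p'$ and $p\wedge p'$ lie between the arguments at $p$ and $p'$, and have the same sum. Convexity gives the submodular inequality, also when $\varphi$ takes the value $+\infty$. The box $[0,l]$ is closed under $\vee$ and $\wedge$.

Let $g,g'\in\mathbb R^M_+$, and let $p,p'$ attain (2) at $t+g$ and $t+g'$. Then

$$
\begin{aligned}
Q(t+g+g')+Q(t)&\ge(t+g+g')^\top(p\vee p')+t^\top(p\wedge p')-F(p\vee p')-F(p\wedge p')\\
&\ge(t+g)^\top p+(t+g')^\top p'-F(p)-F(p')\\
&=Q(t+g)+Q(t+g').
\end{aligned} \tag{9}
$$

Take $t=t_s(x)+C(\delta\wedge\delta')$, $g=C(\delta-\delta\wedge\delta')$ and $g'=C(\delta'-\delta\wedge\delta')$. Since $C\ge0$, inequality (9) shows that $\delta\mapsto Q(t_s(x)+C\delta)$ is supermodular. Subtracting the separable function $k\psi$ preserves this property.

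The lattice $\mathcal D_s$ is a product of chains, hence a ring family on polynomially many elements. A supermodular function on such a family can be maximized in polynomial time (Schrijver 2000), and each evaluation here is a linear program. At a maximizer, an optimal basic dual solution of (1) gives an affine minorant of $\bar\Phi_s$ that is tight at $(x,k)$. There are finitely many such minorants, all of polynomial encoding length, and $\bar\Phi_s$ is their maximum. ∎

### Proof of Proposition 2

Fix $s$, $x$ and $k$, and drop the index $s$. By (2) and (5),

$$
\Phi(x,k)=\max_{p\in\Pi}\sum_ig_i(p_i),\qquad g_i(p)=(\hat z_i-x_i)p+m_i(p-k)^+,
$$

where $\Pi=\{0\le p\le l\mid p_j-p_i\le d_{ij}\}$. The polytope $\Pi$ is integral and the objective is convex, so the maximum is attained at an integer point. We show that it equals the least feasible value of $\sum_iv_i$.

For an integer $p\in\Pi$, add the constraints on $v_i$ at the levels $p_i$. Since $y_{ij}(p_i)\ge y_{ij}(p_j-d_{ij})$, we obtain $\sum_iv_i\ge\sum_ig_i(p_i)$.

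Conversely, take the increments of the functions $y_{ij}$ as nonnegative variables and dualize. The least value of $\sum_iv_i$ equals the maximum of $\sum_i\mathbb E[g_i(\tilde p_i)]$ over distributions of $\tilde p_i$ on $\{0,\dots,l_i\}$ such that

$$
\Pr[\tilde p_j\ge a+d_{ij}]\le\Pr[\tilde p_i\ge a]\qquad\forall a\in[L],\ i\ne j.
$$

Let $\tilde u$ be uniform on $(0,1)$, and realize each $\tilde p_i$ as the largest integer $a$ with $\Pr[\tilde p_i\ge a]\ge\tilde u$. The displayed inequalities put this random vector in $\Pi$. Its expected objective is therefore at most $\Phi(x,k)$. ∎

### Proof of Proposition 3

We need three properties of $\hat Q$.

First, $\hat Q(t,t)=Q(t)$. Taking $u=v$ in (7) gives $\hat Q(t,t)\ge Q(t)$. For the reverse inequality, put $p=(u+v)/2$. Then $B_j^\top p$ is the average of $L_j(u,v)$ and $L_j(v,u)$, and convexity of $\varphi_j$ applies.

Second, $\hat Q$ is nondecreasing because $u,v\ge0$. With the first property, this gives

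$$
\hat Q(t+C\delta,\,t+C\delta')\le Q\big(t+C(\delta\vee\delta')\big). \tag{10}
$$

Third, the left side of (10) is supermodular in $(\delta,-\delta')$. In the variables $(u,-v)$, every form $L_j(u,v)$ and $L_j(v,u)$ has at most one positive and one negative coefficient. Hence $2\hat Q$ has the form (2) with a submodular $F$ supported on a box. Its requirement vector is

$$
\big(t+C\delta,\ -t+C(-\delta')\big),
$$

which depends on $(\delta,-\delta')$ through a nonnegative matrix. The derivation of (9) did not use the signs of the prices, so it applies here.

Let $\bar\Phi_s(x,k)$ be the larger of $Q(t_s(x))$ and

$$
\max_{\delta,\delta'\in\mathcal D_s,\ \psi\in\Psi_s}\Big\{\hat Q\big(t_s(x)+C\delta,\ t_s(x)+C\delta'\big)-k\,\frac{\psi(\delta)+\psi(\delta')}2\Big\}.
$$

Taking $\delta=\delta'$ and using Lemma 2(b) gives $\Phi_s\le\bar\Phi_s$. Inequality (10) and Lemma 2(a) give $\bar\Phi_s(x,k)\le\Phi_s(x,k/\alpha)$ with $\alpha=(1+\epsilon)2^{1/q}$, where $\epsilon=0$ if $q=1$.

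For each $\psi$, the inner problem is supermodular on $\mathcal D_s\times\mathcal D_s$ with the order of the second factor reversed. Since (7) can be written as a linear program, separation proceeds as in Proposition 1. ∎

### Proof of Proposition 4

Let $0\le\delta\le m_s$ and $\theta=\|\delta\|_\infty$. Then $\delta\le\theta\mathbf 1\wedge m_s$ and $\theta\le\|\delta\|_q$, so

$$
Q(t_s(x)+C\delta)-k\|\delta\|_q\le Q\big(t_s(x)+C(\theta\mathbf 1\wedge m_s)\big)-k\theta.
$$

The right side is convex in $\theta$ between consecutive members of $\{0,m_{s1},\dots,m_{sN}\}$. It is therefore at most $\bar\Phi_s(x,k)$, which proves the left inequality in (6). The right inequality follows from $\|\theta\mathbf 1\wedge m_s\|_q\le N^{1/q}\theta$. Writing out (1) once for each pair $(s,\theta)$ gives the linear program. ∎

### Proof of Proposition 5

We use uncapacitated activities, so $Q(t)=\max_{p\in\Pi}t^\top p$ with $\Pi=\{0\le p\le l\mid B^\top p\le d\}$.

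*Imposing equations.* Let $J$ be a set of activities, and suppose that the face $\Pi_J=\{p\in\Pi\mid B_j^\top p=d_j\ \forall j\in J\}$ is nonempty. By Cramer's rule, we can compute $\omega>0$ of polynomial encoding length such that every vertex of $\Pi$ outside $\Pi_J$ satisfies

$$
\sum_{j\in J}(d_j-B_j^\top p)\ge\omega.
$$

Let $R$ bound $|(b+Cz)^\top p|$ on $\mathcal Z\times[0,l]$, and take $K>2R/\omega$. Add $K\sum_{j\in J}B_j$ to $b$. For every $z\in\mathcal Z$, all optimal vertices then lie in $\Pi_J$, and the cost becomes

$$
K\sum_{j\in J}d_j+\max_{p\in\Pi_J}(b+Cz)^\top p.
$$

The constant can be absorbed into $\tau$. We may therefore declare any activities *tight*, provided the resulting system is feasible.

*Part 1.* Let the pattern be $\pm(a_1,a_2)$ with $a_1,a_2>0$. Give each vertex $v$ a resource with price $\xi_v\in[0,1]$ and requirement $z_v-H$. For each edge $uv$, oriented arbitrarily, we impose

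$$
a_1\xi_u+a_2\xi_v\ge\min\{a_1,a_2\}. \tag{11}
$$

For the negative pattern, (11) is a single activity of cost $-\min\{a_1,a_2\}$.

For the positive pattern, add resources with requirement $0$ and prices $\zeta_v\in[0,a_1/a_2]$, together with tight activities $a_1\xi_v+a_2\zeta_v=a_1$. Then $\zeta_v=(a_1/a_2)(1-\xi_v)$, and (11) is equivalent to the activity constraint

$$
a_1\zeta_u+a_2\zeta_v\le(a_1/a_2)\max\{a_1,a_2\}.
$$

In both cases $\xi=\mathbf 1$ is feasible. Choose $\tau$ so that

$$
f(z)-\tau=1+\max\Big\{\sum_v(z_v-H)\xi_v\ \Big|\ \xi\in[0,1]^N\text{ satisfies (11)}\Big\},
$$

and put $G=\max\{a_1,a_2\}/\min\{a_1,a_2\}$.

The right side is at most $1$. If $T$ is a vertex cover, then $\xi=\mathbf 1_T$ attains $1$ at $z=H\mathbf 1_T$. If some edge has $z_u,z_v\le H-G$, then (11) gives $\xi_u+\xi_v\ge1/G$, so the right side is at most $0$. These are the three conditions of Definition 3.

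*Part 2.* Let $a_1,a_2,a_3$ be three entries of the pattern, with $a_1>0$ if the pattern has a positive entry. Place any other entries on zero-price resources. Represent a variable $\xi\in[\xi^-,\xi^+]$ by a resource with price $\xi-\xi^-$ and emergency price $\xi^+-\xi^-$. Each occurrence of the constant $0$ is a fresh variable of range $\{0\}$.

Put $\lambda=a_2/a_3$. Suppose $\xi_1,\xi_2$ are different variables, and so are $\xi_3,\xi_4$. We first impose

$$
\lambda\xi_1+\xi_2=\lambda\xi_3+\xi_4. \tag{12}
$$

Add a fresh resource with price $p_0\in[0,2\Lambda]$ and two tight activities expressing

$$
a_1p_0+a_2\xi_1+a_3\xi_2=a_1\Lambda,\qquad a_1p_0+a_2\xi_3+a_3\xi_4=a_1\Lambda.
$$

For a large constant $\Lambda$, the bounds on $p_0$ hold automatically, so these equations are equivalent to (12). After rewriting them in prices, both activity costs have the sign of $a_1$.

To impose $\xi+\xi'=\xi''$ on variables with ranges in $[0,2]$, add a fresh variable $\zeta\in[-2|\lambda|,2|\lambda|]$ and use (12) twice:

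$$
\lambda\xi'+0=\lambda\cdot0+\zeta,\qquad\lambda\xi+\zeta=\lambda\xi''+0.
$$

With slack variables in $[0,2]$, we can now impose $\xi\le\xi'$ and $\xi\le\xi'+\xi''$ on variables in $[0,1]$.

Take a monotone circuit with $n$ gates of fan-in two. Give each input and each gate a variable in $[0,1]$, except that a constant-zero gate has range $\{0\}$. The variable of an AND gate is at most each of its two arguments. The variable of an OR gate is at most their sum. Setting all these variables to zero is feasible, and so is setting them to the truth values under any input set.

Give input $i$ the requirement $z_i-H$, give the output gate the requirement $1$, and give all other resources the requirement $0$. Choose $\tau$ so that

$$
f(z)-\tau=\max_\xi\Big\{\xi_{\rm out}+\sum_{i\in[N]}(z_i-H)\xi_i\Big\},
$$

and put $G=2^n$. The right side is at most $1$. If $T$ is accepted, the truth values under $T$ attain $1$ at $z=H\mathbf 1_T$.

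Finally, suppose $T=\{i\mid z_i>H-G\}$ is rejected. Fix a feasible $\xi$ and let $\sigma=\sum_{i\notin T}\xi_i$. A false AND gate has a false argument, and a false OR gate has two. By induction, every false gate of depth $j$ has its variable at most $2^j\sigma$. Hence $\xi_{\rm out}\le G\sigma$, while $\sum_i(z_i-H)\xi_i\le-G\sigma$. This gives $f(z)\le\tau$. ∎

### Proof of Proposition 6

Let $a_1>0$ and $-a_2<0$ be entries of a pattern in $\Sigma$, and place its other entries on zero-price resources. Given a graph, make each vertex $v$ a resource with $l_v=1$ and $b_v=-(a_1-a_2)^+\deg(v)$.

For each edge and each of its two orientations $(u,v)$, add a parameter in $[0,1]$ with coefficient $a_1$ at $u$ and $-a_2$ at $v$. Use one sample at the origin and no activities. Since $b\le0$, we have $Z_0=0$.

By (2), $\max_zf(z)$ is the maximum over $p\in[0,1]^V$ of

$$
\sum_{uv\in E}\Big[(a_1p_u-a_2p_v)^++(a_1p_v-a_2p_u)^+-(a_1-a_2)^+(p_u+p_v)\Big].
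$$

This function is convex, so some maximizer is binary. At a binary point, each bracket equals $0$ if $p_u=p_v$ and $\min\{a_1,a_2\}$ otherwise. Hence $\max_zf(z)$ is $\min\{a_1,a_2\}$ times the size of a maximum cut.

For an integer $j\ge1$, set $\tau=(j-1)\min\{a_1,a_2\}\ge Z_0$. Then $\kappa>0$ if and only if the graph has a cut with at least $j$ edges, which is NP-hard to decide. An approximation with any finite factor returns $k=0$ exactly when $\kappa=0$, so it would decide this question. ∎
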